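\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof:} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Env}{\operatorname{Env}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}

\title{Robust Completion of Random Fully-Connected Tensor Networks\\ beyond the Unfolding Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantee for robust completion in the fully-connected tensor network (FCTN) format treats each balanced unfolding as a low-rank matrix. We show that for random tensors of high order the format allows much more. Consider an FCTN tensor with Gaussian cores, fixed order $N$, mode size $I\to\infty$, and all ranks equal to $R=I^{\alpha/N}$. Its entries are sampled at random, and each sample is corrupted with probability at most $1/4$ by an independent mean-zero error of controlled variance. For $\alpha<3+2\sqrt2$ and $N$ sufficiently large, we give an algorithm, polynomial in the size of the tensor, that recovers the tensor to arbitrary precision from $I^{\theta N+O(1)}$ samples. Here $\theta=1/2$ for $\alpha\le1$ and $\theta=(1+\alpha)^2/(8\alpha)<1$ for $\alpha>1$. In contrast, every model based on a weighted sum of nuclear norms of unfoldings needs the exponent $\min\{1,1/2+\alpha/4\}$. For $2\le\alpha<3+2\sqrt2$, every unfolding has full rank up to a logarithmic factor, and yet a vanishing fraction of the entries suffices.
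\end{abstract}

\section{Introduction}
Robust tensor completion (RTC) asks for a structured tensor $\X_0$ of order $N$ and size $I\times\cdots\times I$, given a subset of its entries of which some are corrupted. The usual convex model is
\begin{equation}\label{snn}
\min_{\X,\mathbf e}\ \sum_{\emptyset\ne S\subsetneq[N]}\mu_S\|\mathbf X_{[S]}\|_*+\lambda\|\mathbf e\|_1,
\quad\text{s.t. }\ \X(\ii^l)+e_l=Y_l,\quad l=1,\dots,m.
\end{equation}
Here $Y_l$ is the value observed at position $\ii^l$, and $\mathbf X_{[S]}$ is the unfolding whose rows are indexed by the modes in $S$. Different weights $\mu_S\ge0$ give the models for the Tucker format \cite{HMGW} and the tensor ring format \cite{HLLZ}.

The fully-connected tensor network (FCTN) decomposition of Zheng \textit{et al.}\ \cite{Zheng} joins every two cores by a bond. With all ranks equal to $R$ it has $NIR^{N-1}$ parameters. Liu \textit{et al.}\ \cite{Liu} introduced two RTC models for it. The convex model RC-FCTN is \eqref{snn} over the balanced unfoldings, and its recovery theorem comes from matrix robust principal component analysis \cite{CLMW}. The nonconvex model RNC-FCTN fits the cores directly. It did better in their experiments, but its analysis concerns only convergence to a critical point.

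This leaves open whether the FCTN structure is worth more, to an efficient algorithm, than the low rank of its unfoldings. The natural scale for the question is
\[
\alpha=\frac{N\log R}{\log I}.
\]
The network has about $I^{1+\alpha}$ parameters, whereas a balanced unfolding has side $I^{N/2}$ and rank bound $R^{N^2/4}=I^{\alpha N/4}$. The subcritical range considered in \cite{Liu} ends near $\alpha=1$. For $\alpha\ge2$ the rank bound says nothing.

Guarantees for other formats do not settle the question. For bounded CP rank, polynomial-time methods use about $I^{N/2}$ samples \cite{BM,MS}, and there is evidence that this cannot be improved in the presence of noise \cite{BM}. Methods that estimate a Tucker core \cite{XYZ} face $\min\{I,R^{N-1}\}^N$ unknowns, so they give no compression outside the subcritical range. Networks inside a Tucker wrapper \cite{CL} also rely on low multilinear rank. Completion with full-rank unfoldings is known for random third-order CP tensors \cite{MS,KP}. For quantum states, tensor trains can be learned from local marginals \cite{Cramer}, while the recent extension to general graphs \cite{CMS} again works through unfolding ranks.

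Put $\alpha_*=3+2\sqrt2\approx5.83$ and
\begin{equation}\label{theta}
\theta(\alpha)=\begin{cases}1/2,&\alpha\le1,\\[2pt](1+\alpha)^2/(8\alpha),&\alpha\ge1,\end{cases}
\qquad
\theta_{\rm cvx}(\alpha)=\min\Big\{1,\frac12+\frac\alpha4\Big\}.
\end{equation}
Then $\theta<\theta_{\rm cvx}$ on $(0,\alpha_*)$, and $\theta(\alpha_*)=1$. We work with Gaussian cores, uniformly random samples and independent mean-zero corruptions of controlled variance (Definition \ref{model}), with $N$ fixed and $I\to\infty$. The paper makes three contributions.

(i) We prove that \eqref{snn} fails with $I^{\theta_{\rm cvx}N-O(1)}$ samples, whatever the weights.

(ii) We develop an algorithm that computes no balanced unfolding. It learns the products of pairs of core slices, with one more bond left open in each round. What is already known at the other cores turns each new round into a linear estimation problem.

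(iii) For $\alpha$ bounded away from $\alpha_*$ and $N$ sufficiently large, we prove that this algorithm recovers $\X_0$ to any precision from $I^{\theta N+O(1)}$ samples, in time polynomial in $I^N$. Each sample may be corrupted with probability up to $1/4$. To our knowledge, this is the first polynomial-time completion guarantee for high-order FCTN tensors that have no low-rank unfolding.

\begin{table}[h]\centering
\caption{Sample exponents. A method uses $I^{(\text{exponent})N+O(1)}$ of the $I^N$ entries.}
\begin{tabular}{lccccc}\toprule
$\alpha$&$1/2$&$1$&$2$&$3$&$5$\\\midrule
Necessary for \eqref{snn}&$5/8$&$3/4$&$1$&$1$&$1$\\
Sufficient for Algorithm 1&$1/2$&$1/2$&$9/16$&$2/3$&$9/10$\\\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. That sums of norms do no better than their best term was shown for Gaussian measurements in \cite{Mu,Oymak}. The moment computation in Section \ref{convex} is that of random tensor networks \cite{Hayden}. Estimating Gram matrices from pairs of samples follows \cite{MS,XYZ}, alternating updates on fresh data follow \cite{JNS}, and the last stage is the prox-linear method of \cite{DR,Char}. The new ingredients are the bond-by-bond recursion and its variance bound, Lemma \ref{key}.

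Section \ref{prelim} fixes the model and the tools. Section \ref{convex} treats the convex models. Section \ref{alg} presents the algorithm, and Section \ref{proofs} proves its recovery guarantee. Section \ref{concl} concludes.

\section{Preliminaries}\label{prelim}
We identify the modes with the vertices of the complete graph on $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\avg$ denotes a uniform average.

\begin{definition}[Gaussian FCTN tensor]
For $v\in[N]$ and $i\in[I]$, let the slice $a_v(i)\in(\R^R)^{\otimes(N-1)}$ have one index for each edge at $v$. All entries of all slices are independent standard Gaussians. Set
\[
\X_0(\ii)=R^{-N(N-1)/4}\sum_r\prod_{v=1}^Na_v(i_v)(r_v),
\]
where $r$ assigns an element of $[R]$ to each edge and $r_v$ is its restriction to the edges at $v$.
\end{definition}
This is the FCTN decomposition of \cite{Zheng}, scaled so that $\E\X_0(\ii)^2=1$.

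\begin{definition}[Observation model]\label{model}
We observe $\ii^l$ and $Y_l=\X_0(\ii^l)+\xi_l$ for $l\le m$. The pairs $(\ii^l,\xi_l)$ are i.i.d.\ and independent of the cores, and $\ii^l$ is uniform on $[I]^N$. Given $\ii^l$, the corruption $\xi_l$ has mean zero, has variance at most $I$, and is nonzero with probability at most $1/4$. Its law is unknown.
\end{definition}

Throughout, $N$ is fixed and $I\to\infty$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. The constants in $\lesssim$ and in error terms $O(\cdot)$ may depend on fixed parameters such as $N$, but not on $I$ or $R$. Constants in exponents of $I$ are absolute. In particular, $\poly$ stands for $I^{C}$, where $C$ does not depend on $N$ or on any other parameter.

\begin{lemma}\label{tools}
Let $g,h$ be polynomials of bounded degree in independent Gaussians.

(a) $\|g\|_{L^4}\lesssim\|g\|_{L^2}$. For any family of such polynomials whose size is at most a fixed power of $I$, w.h.p.\ all members satisfy $|g|\le I\|g\|_{L^2}$.

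(b) $\|g\|_{L^2}\|h\|_{L^2}\lesssim\|gh\|_{L^2}$.
\end{lemma}
\begin{proof}
Part (a) follows from the hypercontractive bound $\|g\|_{L^p}\le(p-1)^{\deg g/2}\|g\|_{L^2}$ for $p\ge2$ \cite{Janson}. The Carbery--Wright inequality \cite{CW} gives $\Pr(|g|\le\tau\|g\|_{L^2})\lesssim\tau^{1/\deg g}$. For a small constant $\tau$, (a) and Cauchy--Schwarz show that this event carries at most half of $\E h^2$. This gives (b).
\end{proof}

We also use the Hoeffding decomposition \cite{H48}. Let $\Xi$ be a matrix-valued function of finitely many independent arguments, called \emph{slots}. Then $\Xi=\sum_\Sigma\Xi_\Sigma$ over sets $\Sigma$ of slots, where $\Xi_\Sigma$ is obtained by taking the expectation in each slot outside $\Sigma$ and centering in each slot of $\Sigma$. Both operations are $L^2$ contractions. Give each slot $n$ independent copies, except that the slots in a \emph{frozen} set $\Sigma_0$ keep one copy, and average over all combinations. Then
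\begin{equation}\label{hoeff}
\E\|\avg\Xi_\Sigma\|_F^2=n^{-|\Sigma\setminus\Sigma_0|}\,\E\|\Xi_\Sigma\|_F^2 .
\end{equation}
For example, $\avg_\ii\X_0(\ii)^2$ has variance $O(1/I)$. Hence w.h.p.
\begin{equation}\label{size}
\|\X_0\|_F^2\ge I^N/2,\qquad\|\X_0\|_\infty\le I.
\end{equation}

\section{Limits of the convex models}\label{convex}

\begin{theorem}\label{lower}
Let $N\ge3$ and
\[
m\le\min\big\{I^N,\ I^{\lceil N/2\rceil}R^{\lfloor N^2/4\rfloor}\big\}\big/\log^3I .
\]
Then w.h.p., for all $\lambda\ge0$ and all weights $\mu_S\ge0$ that are not all zero, no minimizer of \eqref{snn} has $\X=\X_0$. Moreover, if $\alpha\ge2$, then w.h.p.\ every unfolding of $\X_0$ has at least $1/(4\log I)$ times full rank.
\end{theorem}
\begin{proof}
Let $s=|S|\le N/2$, let $M$ be the corresponding unfolding of $\X_0$, and put $D_s=\min\{I^s,R^{s(N-s)}\}$. Expand $\E\operatorname{tr}(MM^T)^2$ by Wick's formula. Each vertex chooses one of the three pairings of its four copies. One of them agrees with the way the trace identifies its mode indices, and leaves $I^2$ choices of these indices. The other two leave $I$ choices. The agreeing pairing is the same for all vertices of $S$, and it is a different one outside $S$. After normalization, an edge contributes $1$ if its ends choose the same pairing, and $1/R$ otherwise.

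Suppose that $p$ vertices choose the pairing preferred by $S$. The term is then at most $I^{2N-|p-s|}R^{-p(N-p)}$. Its logarithm is convex in $p$ on $[0,s]$ and on $[s,N]$, so the term is at most $I^{2N}/D_s$. Thus w.h.p.\ $\operatorname{tr}(MM^T)^2\le I^{2N}\log I/D_s$ for all $S$. H\"older's inequality and \eqref{size} give
\[
\operatorname{rank}M\ge\frac{\|M\|_F^4}{\operatorname{tr}(MM^T)^2}\ge\frac{D_s}{4\log I},
\qquad
\|M\|_*^2\ge\frac{\|M\|_F^6}{\operatorname{tr}(MM^T)^2}\ge\frac{I^ND_s}{8\log I}.
\]
If $\alpha\ge2$ then $D_s=I^s$, which proves the last claim.

Let $\X'$ equal $\X_0$ at the sampled positions and vanish elsewhere. It is feasible with the same $\mathbf e$. Since $\E\|\X'\|_F^2\le m$, w.h.p.\ $\|\mathbf X'_{[S]}\|_*^2\le I^sm\log I$. The logarithm of $(IR^s)^{N-s}$ is concave in $s$. Comparing with $s=0$ and $s=\lfloor N/2\rfloor$, the hypothesis gives $m\le I^{N-s}D_s/\log^3I$. Hence $\|\mathbf X'_{[S]}\|_*<\|M\|_*$ for every $S$.
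\end{proof}

\section{Bond-by-bond algorithm}\label{alg}
Fix $\bar\alpha\in(0,\alpha_*)$ and put $c=1-\bar\alpha/\alpha_*$. From now on assume
\begin{equation}\label{range}
N\ge600/c,\qquad2\le R\le I^{\bar\alpha/N}.
\end{equation}
Then $R^N\le I^6$ and $R^{100}\le I^c$.

\subsection{The lifted network}
Put $q=R^2$. For each edge choose an orthonormal basis $E_0,\dots,E_{q-1}$ of $\R^{R\times R}$ with $E_0=\Id/\sqrt R$, and call $0,\dots,q-1$ the \emph{labels}. Let $b_v(i,i')\in(\R^q)^{\otimes(N-1)}$ be the coordinate vector of $a_v(i)\otimes a_v(i')$ in these bases. Its dimension is at most $I^{12}$. Define
\[
\Phi(y_1,\dots,y_N)=q^{-N(N-1)/4}\sum_s\prod_vy_v(s_v),
\]
where $s$ runs over all labelings of the edges. Then
\begin{equation}\label{lift}
\X_0(\ii)\X_0(\ii')=\Phi\big(b_1(i_1,i_1'),\dots,b_N(i_N,i_N')\big).
\end{equation}
Let $\D=\{(i,i')\in[I]^2:i\ne i'\}$, and let $\mathbf 1_0$ be the coordinate vector whose labels are all $0$. For $x\in\D$ and $j\in[I]$,
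\begin{equation}\label{moments}
\E\,b_v(x)b_v(x)^T=\Id,\qquad\E\,b_v(j,j)=R^{(N-1)/2}\mathbf 1_0,\qquad\operatorname{Cov}b_v(j,j)\preceq2\,\Id.
\end{equation}
For $F\subseteq[N]\setminus\{v\}$, let $\Pi_{v,F}$ project onto the coordinates whose label is nonzero exactly on the edges $vw$ with $w\in F$. These projections sum to $\Id$. The algorithm estimates $\Pi_{v,F}b_v(x)$ in order of increasing $|F|$.

\begin{definition}[Environments]
For a set $P$ of one or two vertices, $\Env_P(y)$ is the contraction of the vectors $y_v$, $v\notin P$, along the edges that miss $P$, with a factor $q^{-1/2}$ for each such edge. It is a vector indexed by the labels of the edges leaving $P$.

Let $H$ be a graph on a vertex set $S\ni u$ with $h$ edges that miss $u$. The vector $\Env_{H,u}(y)$ has entries
\[
\Env_{H,u}(y)(s_u)=(q-1)^{-h/2}\sum_s\prod_{v\in S\setminus\{u\}}y_v(s_v),
\]
summed over the labelings that extend $s_u$ and are nonzero exactly on the edges of $H$. Put $\kappa_H=R^{-|S|(N-1)/2}(q-1)^{h/2}$.
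\end{definition}
Thus $\Phi(y)=q^{-(N-1)/2}\langle y_u,\Env_u(y)\rangle$.

\begin{definition}[Gauge]
A gauge is a family of invertible $q\times q$ matrices with $Q_{wv}=Q_{vw}^{-T}$. It replaces $y_v$ by $(\bigotimes_wQ_{vw})y_v$ and leaves $\Phi$ unchanged. An infinitesimal gauge is a family with $Z_{wv}=-Z_{vw}^T$. It acts by $(Z\cdot y)_v=\sum_wZ_{vw}y_v$, where $Z_{vw}$ is applied to the index of the edge $vw$.
\end{definition}

\subsection{The algorithm}
Let $K$ be a large absolute constant. There are $t_0=N(1+\lceil4K/c\rceil)$ rounds. Choose pairwise disjoint sets $J_t,J_t'\subset[I]$, $t\le t_0$, of size $n=\lfloor I/(2t_0)\rfloor$. Split the samples into $2t_0+1$ batches of equal size $m'$, two for each round and one for the last stage.

In round $t$, fix $u\in S\subseteq[N]$ and $x\in\D$. Call the vertices of $S\setminus\{u\}$ \emph{helpers}, and call those not in $S$ \emph{outside} vertices. Let $\mathcal P$ be the set of pairs $(\ii,\ii')$ with
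\[
(i_u,i_u')=x,\qquad x_v:=(i_v,i_v')\in J_t\times J_t'\ \text{ for helpers }v,\qquad i_w=i_w'\in J_t\ \text{ for }w\notin S.
\]
For a function $\varphi$ on $\mathcal P$, put
\begin{equation}\label{est}
\rho[\varphi]=\avg_{\mathcal P}\X_0(\ii)\X_0(\ii')\varphi(\ii,\ii'),\qquad
\hat\rho[\varphi]=\frac{I^{2N}}{|\mathcal P|\,m'^2}\sum_{(\ii^l,\ii^{l'})\in\mathcal P}Y_lY_{l'}\varphi(\ii^l,\ii^{l'}),
\end{equation}
where $l$ and $l'$ run over the two batches of the round. The second expression is an unbiased estimate of the first.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Bond-by-bond robust FCTN completion.
\smallskip\hrule\smallskip

\noindent\textbf{Input:} The samples, and $N,I,R,\bar\alpha$.

1) \emph{No open bond (round 1).} With $S=\{u\}$, set $f_{u,\emptyset}(x)=R^{(N-1)/2}\hat\rho[1]\,\mathbf 1_0$ for all $u$ and $x$.

2) \emph{One open bond (round 2).} For $S=\{u,v\}$, fix in $\mathcal P$ the pair $x'\in\D$ at $v$ as well, and put
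\[
\Gamma(x,x')=R^{N-1}\hat\rho[1]-\langle f_{u,\emptyset}(x),\mathbf 1_0\rangle\langle f_{v,\emptyset}(x'),\mathbf 1_0\rangle .
\]
Restrict $\Gamma$ to $x,x'\in J_2\times J_2'$, and let the columns of $B$ and $B'$ be its leading $q-1$ left and right singular vectors. For all pairs in $\D$, set
\[
f_{u,\{v\}}(x)=\frac1n\sum_{x'\in J_2\times J_2'}\Gamma(x,x')B'(x',:)^T,\qquad
f_{v,\{u\}}(x')=\frac1n\sum_{x\in J_2\times J_2'}\Gamma(x,x')B(x,:)^T.
\]
These are read as vectors in the ranges of $\Pi_{u,\{v\}}$ and $\Pi_{v,\{u\}}$.

3) \emph{One more bond (rounds $k=3,\dots,N$).} For $|S|=k$ and $u\in S$, let $H$ be the complete graph on $S$ with the edges of one path through all helpers removed. A helper $v$ has a set $H(v)$ of at most $k-2$ neighbours, so $f_{v,H(v)}$ is already known. Set
\[
f_{u,S\setminus\{u\}}(x)=\hat\rho\big[\kappa_H^{-1}\Env_{H,u}\big((f_{v,H(v)}(x_v))_v\big)\big].
\]

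4) \emph{Sweeps (remaining rounds).} Put $f_v=\sum_Ff_{v,F}$. Visit $u=1,\dots,N$ cyclically, one vertex per round. With $S=[N]$ and $V=\Env_u((f_v(x_v))_v)$, update
\[
f_u(x)\leftarrow f_u(x)+\hat\rho\big[q^{(N-1)/2}V\big]-\big(\avg VV^T\big)f_u(x).
\]

5) \emph{$\ell_1$ refinement.} For an array $y=(y_v(x))_{v\in[N],x\in\D}$, put $\|y\|=\max\|y_v(x)\|$ and regard $\Phi(y)$ as a function on $\D^N$. Using the last batch, define for functions $g$ on $\D^N$
\[
\ell(g)=\avg_{l\ne l'}\ \mathbf 1\{(\ii^l,\ii^{l'})\in\D^N\}\,\big|Y_lY_{l'}-g(\ii^l,\ii^{l'})\big|.
\]
Start with $y=f$ and $r=I^{-K/2}$. Minimize the convex function $\ell(\Phi(y)+D\Phi(y)z)$ over $\|z\|\le r$, to within $r^2$. Set $y\leftarrow y+z$ and $r\leftarrow r^{3/2}$, and repeat.

6) \emph{Output.} Put $\jj^a=(a,\dots,a)$ and $p_{ab}=\Phi(y)(\jj^a,\jj^b)$. Choose distinct $a,b,b'$ that maximize $\min\{|p_{ab}|,|p_{ab'}|,|p_{bb'}|\}$. Put $\chi_a=(p_{ab}p_{ab'}/p_{bb'})^{1/2}$ and $\chi_j=p_{aj}/\chi_a$ for $j\ne a$. For each $\ii$, choose $j$ with the largest $|\chi_j|$ among the indices that do not occur in $\ii$, and set $\hat\X(\ii)=\Phi(y)(\ii,\jj^j)/\chi_j$. Change the sign of $\hat\X$ if $\sum_lY_l\hat\X(\ii^l)<0$.
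\smallskip\hrule\medskip

The choice of $H$ in step 3 matters. The signal $\kappa_H$ grows by a factor of about $R$ with each edge between helpers, so $H$ should be almost complete. Removing a path makes the recursion possible and costs only a factor $R^k\le\poly$.

\section{Exact recovery guarantee}\label{proofs}

\begin{theorem}\label{main}
There are absolute constants $K$ and $C_0$ with the following property. Fix $\bar\alpha<3+2\sqrt2$ and $N$, and let $N$ and $R$ satisfy \eqref{range}. Let a Gaussian FCTN tensor $\X_0$ be observed as in Definition \ref{model}, with
\[
m\ge I^{\theta(\alpha)N+C_0}.
\]
Then with probability tending to $1$ as $I\to\infty$, the outputs of Algorithm 1 converge to $\X_0$. For every $\varepsilon\in(0,1/2)$, the accuracy $\|\hat\X-\X_0\|_\infty\le\varepsilon$ is reached with the same samples in $(I^N\log(1/\varepsilon))^{O(1)}$ arithmetic operations.
\end{theorem}

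The corruptions are then recovered as $Y_l-\hat\X(\ii^l)$. Theorems \ref{lower} and \ref{main} together give a separation on the whole range of $\alpha$.

\begin{corollary}
Fix $0<\alpha<3+2\sqrt2$ and $\theta(\alpha)<\vartheta<\theta_{\rm cvx}(\alpha)$, and let $N$ be sufficiently large. Take $R=\lfloor I^{\alpha/N}\rfloor$ and $m=\lfloor I^{\vartheta N}\rfloor$. In the Gaussian model above, w.h.p.\ Algorithm 1 recovers $\X_0$, while every model \eqref{snn} with nonzero weights fails, RC-FCTN included.
\end{corollary}

The proof has three parts. Steps 1--3 estimate the lifted cores with a small relative error. Step 4 reduces the error to a high power of $1/I$. From there, step 5 converges. We put
\[
\delta_0=I^{-c/4},\qquad\eta=I^{-K},\qquad\beta=R^{6+N/\alpha_*}\le I^{1-0.94c}.
\]
The constant $K$ is chosen large compared with the exponents hidden in $\poly$, and then $C_0$ is chosen large compared with $K$. W.h.p.\ all $\|a_v(i)\|$ and $\|b_v(x)\|$ are at most $\poly$.

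Let $\mathcal F_t$ be generated by the slices with indices in $\bigcup_{t'\le t}(J_{t'}\cup J'_{t'})$ and by the pairs $(\ii^l,\xi_l)$ of the first $t$ rounds. A value $f(x)$ computed at the vertex $v$ by round $t$ depends only on $\mathcal F_t$ and on the two slices of $v$ named by $x$. We say that $f$ is \emph{$\delta$-accurate for} a matrix $M$ if, for all $x\in\D$,
\begin{equation}\label{accurate}
f(x)=Lb_v(x)+e(x),\qquad L\text{ is $\mathcal F_t$-measurable},\quad\|L-M\|\lesssim\delta,\quad\|e(x)\|\lesssim\eta .
\end{equation}
Round $t$ is analyzed conditionally on $\mathcal F_{t-1}$. The earlier matrices $L$ are then fixed, and the slices of the helpers and outside vertices are fresh. These slices are the slots in \eqref{hoeff}: each helper has two, and each outside vertex has one.

\subsection{Bounds for environments}

\begin{lemma}\label{env}
(a) If the $y_v$ are independent and $\E y_vy_v^T\preceq\sigma_v^2\Id$, then every environment $V$ satisfies $\E VV^T\preceq\prod_v\sigma_v^2\,\Id$. If all $\E y_vy_v^T=\Id$, then $\E VV^T$ equals $\Id$ for $\Env_P$ and $\Pi_{u,H(u)}$ for $\Env_{H,u}$.

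(b) Let $y_v=L_vb_v(x_v)$ with fixed $\|L_v\|\lesssim1$. W.h.p.\ the following holds for all pairs $x_v\in\D$, all vertex sets $T'$ and all vectors $z_v$. If $y_v$ is replaced by $z_v$ for $v\in T'$, then every environment, and also $\Phi$, has norm at most $\poly\cdot\prod_{v\in T'}I^6\|z_v\|$.

(c) Let $M_v,M_v'$ be fixed matrices that equal $\Id$ for $v\notin T$. Put
\[
\Xi=\Env_P((M_vb_v(x_v))_v)\,\Env_P((M'_vb_v(x_v))_v)^T .
\]
Average each $x_v$ over $J_t\times J_t'$, or each over $\D$. Then
\[
\|\E\Xi\|\le\prod_v\|M_v\|\|M_v'\|,\qquad
\E\|\avg\Xi-\E\Xi\|^2\lesssim\frac{q^{4|T|+4}}{n}\prod_v\|M_v\|^2\|M_v'\|^2 .
\]
\end{lemma}
\begin{proof}
(a) For $z$ supported on the admissible coordinates, $\langle z,V\rangle$ is a linear functional of $\bigotimes y_v$ with norm $\|z\|$.

(b) Expand each $z_v$ in coordinate vectors, and use $\|z_v\|_1\le I^6\|z_v\|$. By (a), each resulting entry is a polynomial with $L^2$ norm $O(1)$. Apply Lemma \ref{tools}(a).

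(c) The first bound follows from (a) and Cauchy--Schwarz. Suppose that $v\notin T$ has no slot in $\Sigma$. Taking the expectation at $v$ forces its labels to agree in the two environments, so $\Xi_\Sigma$ acts as the identity on the edges from $v$ to $P$. Hence $\Xi_\Sigma=\Id\otimes\Xi'$, where $\Xi'$ has at most $q^{4(|T|+|\Sigma|)}$ entries. Each entry has second moment $\lesssim\prod\|M_v\|^2\|M_v'\|^2$, by (a) and Lemma \ref{tools}(a). Apply \eqref{hoeff} to $\Xi'$ and sum over $\Sigma\ne\emptyset$, using $q^4\le n$. The average over $\D$ is a mixture of averages over products of two disjoint $n$-sets, chosen separately at each vertex, so the bound holds for it too.
\end{proof}

Now take $u,S,H$ as in step 3, with $|S|=k$. Define the vector $U$ by
\[
\X_0(\ii)\X_0(\ii')=\langle b_u(x),U\rangle,\qquad U=q^{-(N-1)/2}\Env_u\big((b_v(i_v,i_v'))_v\big).
\]
The next lemma is the central estimate, and it is the source of the constant $\alpha_*$.

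\begin{lemma}[Interference]\label{key}
Let $T,T'$ be disjoint sets of helpers. Let $V=\Env_{H,u}(y)$, where $y_v=\Delta_vb_v(x_v)$ with fixed $\|\Delta_v\|\le R^{-3}$ for $v\in T$, where $y_v$ is a fixed coordinate vector for $v\in T'$, and where $y_v=b_v(x_v)$ otherwise. Put $\Xi=\kappa_H^{-1}VU^T$. For every set $\Sigma$ of slots and every frozen set $\Sigma_0$,
\[
\E\|\avg\Xi_\Sigma\|^2\lesssim q^{3|T'|}\,\beta^{|\Sigma|}\,n^{-|\Sigma\setminus\Sigma_0|}.
\]
In particular, $\E\|\avg\Xi\|^2\lesssim q^{3|T'|}\beta^{|\Sigma_0|}$.
\end{lemma}
\begin{proof}
Let $\Sigma$ consist of a set $D$ of $d$ helper slots and the slots of a set $W$ of $\omega$ outside vertices. Call a helper \emph{active} if it lies in $T\cup T'$ or has a slot in $D$. The number $a$ of active helpers is at most $|T|+|T'|+d$.

Firstly, we reduce to single entries. The expectation at an inactive helper forces its labels to agree in $V$ and $U$. The expectation at an outside vertex not in $W$ forces its labels to be $0$. So $\Xi_\Sigma$ is the tensor product of a fixed coordinate projection and a matrix $\Xi'$ with at most $q^{2a+\omega}$ nonzero entries. We bound one entry, which fixes the labels at $u$ in both $V$ and $U$. Centering in the slots of $D$ can only decrease the second moment, so we omit it.

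Secondly, we treat the outside vertices. Let $\bar b_w$ be the centered version of $b_w(i_w,i_w)$. By \eqref{moments}, the entry is
\begin{equation}\label{entry}
\kappa_H^{-1}R^{-(k+\omega)(N-1)/2}\sum_{\sigma,\tau}\Big(\prod_{w\in W}\bar b_w(\sigma,\tau)\Big)\,\E\big[V\tilde U(\sigma)\mid D\big].
\end{equation}
Here $\tau$ labels the edges inside $W$, and $\sigma$ labels the edges between $W$ and the helpers. The factor $\tilde U(\sigma)$ is the sum of $\prod_vb_v(x_v)(s_v)$ over the labels of the edges between helpers. In this sum we may require the label $0$ on each removed path edge that has an inactive end, because the other terms contribute nothing to \eqref{entry}. At most $h+a$ edges then have a free label, so $\E\tilde U(\sigma)^2\le q^{h+a}$. Also $\E V^2\le q^{-3|T|}$ by Lemma \ref{env}(a). The $\bar b_w$ are independent of each other and of the helpers, and have covariance at most $2\,\Id$. So the sum in \eqref{entry} has second moment at most
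\begin{equation}\label{sigma}
2^\omega R^{\omega(\omega-1)}\,\E\sum_\sigma\E\big[V\tilde U(\sigma)\mid D\big]^2 .
\end{equation}

Thirdly, we use orthogonality. The sum over $\sigma$ is unchanged if we return to the standard basis of $\R^{R\times R}$ on these edges, and the bound on $\E\tilde U(\sigma)^2$ still holds. Then $\sigma$ assigns $\omega$ indices from $[R]$ to each helper slot. Write $\sigma=(\sigma_1,\sigma_2)$, where $\sigma_1$ belongs to the slots in $D$ and takes $R^{\omega d}$ values.

Fix $\sigma_1$ and condition on $D$. The variable $\tilde U(\sigma_1,\sigma_2)$ is linear in each remaining slice, and it reads only the part of that slice selected by $\sigma_2$. Distinct values of $\sigma_2$ select disjoint parts of at least one slice. These variables are therefore conditionally orthogonal, and they have the same conditional norm. Bessel's inequality gives
\[
\sum_{\sigma_2}\E\big[V\tilde U(\sigma_1,\sigma_2)\mid D\big]^2\le\E[V^2\mid D]\ \E[\tilde U(\sigma_1,\cdot)^2\mid D].
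\]
By Cauchy--Schwarz and Lemma \ref{tools}(a), the right side has expectation $\lesssim q^{h+a-3|T|}$. Insert this in \eqref{sigma} and \eqref{entry}, and use $\kappa_H^{-2}\lesssim R^{k(N-1)}q^{-h}$. The entry has second moment $\lesssim q^{a-3|T|}R^{\omega(\omega+d-N)}$. Hence
\[
\E\|\Xi'\|_F^2\lesssim q^{3|T'|+3(\omega+d)}R^{\omega(\omega+d-N)}.
\]

Finally, $0\le d\le2(N-\omega)$, and on this range
\begin{equation}\label{astar}
\omega(\omega+d-N)\le N(\omega+d)/\alpha_* .
\end{equation}
Both sides are affine in $d$, and the inequality is clear at $d=0$. At $d=2(N-\omega)$, put $z=\omega+d=2N-\omega$. The left side is then $3Nz-z^2-2N^2\le(3-2\sqrt2)Nz$, as required. So $\E\|\Xi'\|_F^2\lesssim q^{3|T'|}\beta^{|\Sigma|}$, and \eqref{hoeff} proves the first claim. The second follows because $1\le\beta\le n$.
\end{proof}

\subsection{Accuracy of the rounds}

\begin{lemma}[Sampling error]\label{sampling}
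Suppose that the functions $f$ used in a round are $\delta_0$-accurate, for $\Pi_{v,F}$ in step 3 and for $\Id$ in step 4. Then w.h.p.\ every coordinate of every $\hat\rho[\varphi]$ in that round is within $\eta^2$ of the corresponding coordinate of $\rho[\varphi]$.
\end{lemma}
\begin{proof}
Let $\varphi$ be one coordinate. Let $\psi(\ii)$ be the average of $\X_0(\ii')\varphi(\ii,\ii')$ over the $\ii'$ with $(\ii,\ii')\in\mathcal P$, and define $\psi'(\ii')$ symmetrically. Condition on all cores and on the earlier batches. Apply the Hoeffding decomposition to the two batches in \eqref{est}. We have $|\mathcal P|\ge I^{N+k}/\poly$, at least $I^N/\poly$ positions occur as $\ii$ (and likewise as $\ii'$), and $\E[Y_l^2\mid\ii^l]\le\poly$. Therefore
\begin{equation}\label{var}
\operatorname{Var}\hat\rho[\varphi]\le\poly\cdot\Big(\frac{I^{N-k}\max\varphi^2}{m^2}+\frac{\max\psi^2+\max\psi'^2}{m}\Big).
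\end{equation}
In steps 1, 2 and 4, all of $|\varphi|,|\psi|,|\psi'|$ are at most $\poly$, by Lemma \ref{env}(b) and \eqref{size}. Since $\theta\ge1/2$, the variance is at most $\poly\cdot I^{-C_0}$.

In step 3 we have $h=\binom{k-1}2-(k-2)$, so $\kappa_H^{-2}\le\poly\cdot R^{k(N-k)}$. By Lemma \ref{env}(b), $\varphi^2$ obeys the same bound. Moreover
\[
I^{N-k}R^{k(N-k)}=I^{N(1-k/N)(1+\alpha k/N)}\le I^{2\theta(\alpha)N},
\]
because $2\theta(\alpha)=\max_{0\le z\le1}(1-z)(1+\alpha z)$. This controls the first term of \eqref{var}.

For the second term, write each helper argument as $\Pi b_v+\Delta_vb_v+e_v$ according to \eqref{accurate}, and expand $e_v$ in coordinates. This expresses $\varphi$ through the vectors $\kappa_H^{-1}V$ of Lemma \ref{key}. For given $T,T'$, the coefficients depend only on the pairs $x_v$ with $v\in T'$, and their absolute sum is $\lesssim(I^6\eta)^{|T'|}$. Freeze the $N-1$ slots occurring in $\ii$ and the second slots of $T'$. Lemma \ref{key} bounds the second moment of $\|\avg\kappa_H^{-1}VU^T\|$ by $O(\beta^NI^{2|T'|})$.

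In the standard basis $U=U_1\otimes U_2$, where $\X_0(\ii')=\langle a_u(i_u'),U_2\rangle$. An entry of $U_1$ depends only on frozen slots and has $L^2$ norm $R^{-(N-1)/2}$. Lemma \ref{tools}(b) lets us divide by it. By Lemma \ref{tools}(a), w.h.p.\ all entries of all the averages $\avg\kappa_H^{-1}VU_2^T$ are at most $\poly\cdot\beta^{N/2}I^{|T'|}$. Summing the expansion gives
\[
\psi^2\le\poly\cdot\beta^N\le\poly\cdot I^{\alpha N/\alpha_*}\le\poly\cdot I^{\theta(\alpha)N}.
\]
The last step holds because $\theta(\alpha)/\alpha$ is decreasing and equals $1/\alpha_*$ at $\alpha_*$. The same bound holds for $\psi'$.

So every variance is at most $\poly\cdot I^{-C_0}$. A round has at most $\poly$ estimates, and Chebyshev's inequality finishes the proof.
\end{proof}

\begin{lemma}[First two rounds]\label{base}
W.h.p.\ there is an $\mathcal F_2$-measurable orthogonal change of the basis $E_1,\dots,E_{q-1}$ on each edge after which $f_{v,F}$ is $\delta_0$-accurate for $\Pi_{v,F}$ whenever $|F|\le1$.
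\end{lemma}
\begin{proof}
For $k=|S|\le2$, write $R^{k(N-1)/2}\rho[1]=\langle M,\bigotimes_{v\in S}b_v\rangle$. The tensor $M$ depends only on the outside slices. By \eqref{moments}, $\E M=\mathbf 1_0$ if $k=1$. If $k=2$, then $\E M$ contracts the edge $uv$ and puts the label $0$ on all other edges. The Hoeffding component of $M$ belonging to $\omega\ge1$ outside vertices has expected squared Frobenius norm at most
\[
R^{-\omega(N-1)}q^{\binom{k+\omega}2}(2/n)^\omega\le(2R^4/n)^\omega .
\]
Hence w.h.p.\ $\|M-\E M\|_F\le I^{-1/3}$. Together with Lemma \ref{sampling}, this settles $F=\emptyset$. It also gives
\[
\Gamma(x,x')=\langle\Pi_{u,\{v\}}b_u(x),\Pi_{v,\{u\}}b_v(x')\rangle+b_u(x)^TM'b_v(x')+O(\eta),
\]
where both projections are read in $\R^{q-1}$. Here $\|M'\|_F\lesssim I^{-1/3}$, and $M'$ is independent of the slices of $u$ and $v$ indexed by $J_2\cup J_2'$.

Let $A$ and $A'$ have the rows $n^{-1}\Pi_{u,\{v\}}b_u(x)$ and $n^{-1}\Pi_{v,\{u\}}b_v(x')$, for $x,x'\in J_2\times J_2'$. Each entry of $A^TA-\Id$ and $A'^TA'-\Id$ has mean zero and variance $O(1/n)$. By \eqref{moments} and Markov's inequality, the averages of $(b_u^TM'b_v)^2$, $\|M'b_v\|^2$ and $\|M'^Tb_u\|^2$ over these pairs are at most $\delta_0^2$ w.h.p. Thus $A$ and $A'$ have orthonormal columns up to $O(\delta_0)$, and the restricted matrix satisfies $n^{-2}\Gamma=AA'^T+O(\delta_0)$ in spectral norm.

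Its leading $q-1$ singular values are $1+O(\delta_0)$ and the others are $O(\delta_0)$. So $BB'^T=AA'^T+O(\delta_0)$. It follows that $B'^TA'$ and $B^TA$ are both within $O(\delta_0)$ of one orthogonal matrix $Q$. Substituting in step 2 shows that $f_{u,\{v\}}$ and $f_{v,\{u\}}$ are $\delta_0$-accurate for $Q\Pi_{u,\{v\}}$ and $Q\Pi_{v,\{u\}}$. Absorb $Q$ into the basis of the edge $uv$.
\end{proof}

We keep these bases from now on. They are fixed once we condition on $\mathcal F_2$.

\begin{lemma}[One more bond]\label{step}
W.h.p.\ every $f_{v,F}$ is $\delta_0$-accurate for $\Pi_{v,F}$. Hence $\sum_Ff_{v,F}$ is $\delta_0$-accurate for $\Id$.
\end{lemma}
\begin{proof}
We use induction on the round $k\ge3$. By Lemma \ref{sampling}, the new function has the form \eqref{accurate} with
\[
L=\kappa_H^{-1}\avg\Env_{H,u}(f)\,U^T,
\]
which is $\mathcal F_k$-measurable. Expand the helper arguments as in the proof of Lemma \ref{sampling}.

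Consider first $T'\ne\emptyset$, and freeze the $2|T'|$ slots of $T'$. By Lemmas \ref{key} and \ref{tools}(a), w.h.p.\ all the resulting averages have norm at most $\poly\cdot I^{2|T'|}$. Their coefficients have absolute sum $\lesssim(I^6\eta)^{|T'|}$. These terms contribute at most $\poly\cdot\eta\le\delta_0$.

For $T'=\emptyset$, Lemma \ref{key} with no frozen slots gives $\E\|\avg\Xi-\E\Xi\|^2\lesssim\beta/n=o(\delta_0^2)$. It remains to compute $\E\Xi$. By \eqref{moments}, the expectation of $U$ over the outside slices is
\[
\sum_{H'}\kappa_{H'}\Env_{H',u}(b),
\]
summed over all graphs $H'$ on $S$. A graph $H'$ contributes to $\E\Xi$ only if it has the same edges as $H$ at every helper outside $T$.

For $T=\emptyset$ this forces $H'=H$, and $\E\Xi=\Pi_{u,S\setminus\{u\}}$. For $T\ne\emptyset$, any edge of $H'$ that is not in $H$ is a path edge with both ends in $T$. So $\kappa_{H'}/\kappa_H\le R^{|T|-1}$. Lemma \ref{env}(a) and Cauchy--Schwarz give $\|\E\Xi\|\lesssim R^{|T|-1}\delta_0^{|T|}\le\delta_0$. Thus the error grows by only a constant factor in each of the $N$ rounds.
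\end{proof}

\begin{lemma}[Sweeps]\label{sweep}
W.h.p., after step 4 there is a gauge with all $\|Q_{vw}-\Id\|\lesssim\delta_0$ that takes $b$ to an array $\tilde b$ with $\|f-\tilde b\|\le\poly\cdot\eta$.
\end{lemma}
\begin{proof}
Suppose that before a round $f_v=(\Id+\Delta_v)\tilde b_v+e_v$, with $\|\Delta_v\|\lesssim\delta\lesssim\delta_0$ and $\|e_v(x)\|\lesssim\eta$. Suppose also that $\tilde b$ comes from a gauge within $O(\delta_0)$ of the identity, and that this gauge and the $\Delta_v$ are determined by the earlier rounds. Lemma \ref{step} provides this at the start, with $\delta=\delta_0$.

Put $\tilde V=\Env_u(\tilde b)$ and $G=\avg VV^T$. By \eqref{lift} and Lemma \ref{sampling}, the updated function has the same form, with
\[
\Delta_u^+=(\Id-G)\Delta_u-\avg V(V-\tilde V)^T,\qquad e_u^+=(\Id-G)e_u+O(\eta).
\]
By Lemma \ref{env}(b), dropping the $e_v$ from $V$ changes both averages by at most $\poly\cdot\eta$. Write each remaining argument as $b_v+(\tilde b_v-b_v)+\Delta_v\tilde b_v$, expand, and apply Lemma \ref{env}(c) to each term. Since $q^2\delta_0\le1$ and $q^4/\sqrt n=o(\delta_0)$, w.h.p.\ $\|G-\Id\|\lesssim\delta_0$.

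In the same way, each term of the second average contains some $\Delta_w$. Its fluctuation is $O(\delta\delta_0)$, and so is its mean if it contains a further small factor. Let $\Theta_{wu}$ be the normalized partial trace of $\Delta_w$ over all edges except $wu$. The term with $\Delta_w$ alone has mean $\Theta_{wu}^T+O(\delta\delta_0)$, where $\Theta_{wu}^T$ acts on the edge $uw$. Therefore
\begin{equation}\label{update}
\Delta_u^+=-\sum_{w\ne u}\Theta_{wu}^T+O(\delta'),\qquad\delta'=\delta\delta_0+\poly\cdot\eta .
\end{equation}

Write $\Theta_{wu}=z_w\Id+Z_{wu}$ with $Z_{wu}$ traceless. The number $z_w$ is the normalized trace of $\Delta_w$. Up to $O(\delta')$, \eqref{update} says that after the update at $u$,
\[
\Delta_u=z_u\Id+\sum_wZ_{uw},\qquad Z_{uw}=-Z_{wu}^T\ \text{ for all }w\ne u,\qquad\sum_vz_v=0.
\]
After a full sweep these relations hold for every $u$, because the relation on an edge is imposed by the end that is updated last. Add $(z_u-z_w)\Id/N$ to each $Z_{uw}$. Then $(\Delta_u)_u$ is an infinitesimal gauge up to $O(\delta')$. Replacing $Q_{uw}$ by $\exp(Z_{uw})Q_{uw}$ restores the hypothesis with $\delta'$ in place of $\delta$. After $\lceil4K/c\rceil$ sweeps, $\delta\le\poly\cdot\eta$.
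\end{proof}

\subsection{Convergence of the $\ell_1$ refinement}
The $L^p$ norms below refer to the uniform measure on $\D^N$.

\begin{lemma}\label{local}
W.h.p.\ the following hold for every $\tilde b$ obtained from $b$ by a gauge with all $\|Q_{vw}\|\le2$.

(a) Within distance $I^{-7}$ of $\tilde b$, the first two derivatives of $\Phi$ are at most $\poly$ in $L^\infty$.

(b) Every array $z$ can be written as $Z\cdot\tilde b+z'$, where $Z$ is an infinitesimal gauge, $\max\|Z_{vw}\|\le\poly\cdot\|z\|$, and $\|z'\|\le\poly\cdot\|D\Phi(\tilde b)z\|_{L^2}$.

(c) For every $g$ in the range of $D\Phi(\tilde b)$, we have $\ell(\Phi(b)+g)\ge\ell(\Phi(b))+\|g\|_{L^\infty}/\poly$.
\end{lemma}
\begin{proof}
Such gauges preserve $\Phi$ and have bounded condition number. So it suffices to treat $b$ itself, in the original bases. Part (a) follows from Lemma \ref{env}(b).

(b) Use the norms $|y_u|^2=q^{-(N-1)}\avg_x\|y_u(x)\|^2$ and $|Z|^2=\|Z\|_F^2/q$. Take the normalized partial trace of $\avg_xb_u(x)b_u(x)^T$ down to any two edges. Its $q^4$ entries have variance $O(1/I)$, so w.h.p.\ it is $\Id+o(1)$. Consequently, for a scalar $\zeta$ and traceless matrices $Z_{uw}$,
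\begin{equation}\label{gaugenorm}
\Big|\Big(\zeta\,\Id+\sum_wZ_{uw}\Big)b_u\Big|^2=(1+o(1))\Big(\zeta^2+\sum_w|Z_{uw}|^2\Big).
\end{equation}
For $u=1,\dots,N-1$ in turn, project the current $z_u$ onto the span of all arrays $Z_{uw}b_u$ with $w>u$ and $Z_{uw}\in\R^{q\times q}$. Remove this projection by an infinitesimal gauge on these edges. Only $z_u$ and the later $z_w$ change. By \eqref{gaugenorm}, the total gauge has norm $O(\max_v|z_v|)$.

For $u<w$, the remainder $z'$ now has the following property: contracting $z_u'$ with $b_u$ over $x$ and over all edges except $uw$ gives the zero matrix. We have $D\Phi(b)z=\sum_ug_u$, where $g_u$ is $\Phi(b)$ with $b_u$ replaced by $z'_u$. By Lemma \ref{env}(c), w.h.p.\ $\avg\Env_P\Env_P^T=\Id+o(1)$ for all $P$.

Taking $P=\{u\}$ gives $\|g_u\|_{L^2}=(1+o(1))|z_u'|$. Take $P=\{u,w\}$ with $u<w$. In $\langle g_u,g_w\rangle$ we may replace $\avg\Env_P\Env_P^T$ by $\Id$, with an error $o(1)\|g_u\|_{L^2}\|g_w\|_{L^2}$. The resulting expression contains the zero matrix above as a factor. Hence $\|D\Phi(b)z\|_{L^2}^2=(1+o(1))\sum_u|z_u'|^2$. The norms $|\cdot|$ and $\|\cdot\|$ agree up to $\poly$, which proves (b).

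(c) The range of $D\Phi(b)$ has dimension at most $\poly$. On it, (a) and (b) give $\|g\|_{L^\infty}\le\poly\cdot\|g\|_{L^2}$, and therefore $\|g\|_{L^\infty}\le\poly\cdot\|g\|_{L^1}$. Put $\sigma_{ll'}=1$ if $\xi_l=\xi_{l'}=0$, and $\sigma_{ll'}=-1$ otherwise. The triangle inequality gives
\[
\ell(\Phi(b)+g)-\ell(\Phi(b))\ge\avg_{l\ne l'}\mathbf 1\{(\ii^l,\ii^{l'})\in\D^N\}\,\sigma_{ll'}\,|g(\ii^l,\ii^{l'})|.
\]
Condition on the cores and normalize $\|g\|_{L^\infty}=1$. Since $2(3/4)^2-1=1/8$, the right side has mean at least $\|g\|_{L^1}/9\ge1/\poly$. It is a U-statistic of order two whose kernel is bounded by $1$. By Hoeffding's inequality \cite{H63}, it falls below its mean by $\tau$ with probability at most $\exp(-\lfloor m'/2\rfloor\tau^2/2)$. It is also $1$-Lipschitz in $g$, and the unit sphere of the range has a $(1/\poly)$-net of size $\exp(\poly)$. A union bound proves (c) once $C_0$ is large.
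\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}:}
We discard all but $\lceil I^{\theta(\alpha)N+C_0}\rceil$ samples and work on the events of Lemmas \ref{sweep} and \ref{local}. At the start of step 5 we have $\|y-\tilde b\|\le r$. Suppose that this holds before an iteration, and let $y^+=y+z$.

The increment $\tilde b-y$ is feasible. By Lemma \ref{local}(a), every feasible increment $z$ satisfies
\[
\big\|\Phi(y)+D\Phi(y)z-\Phi(b)-D\Phi(\tilde b)(y+z-\tilde b)\big\|_{L^\infty}\le\poly\cdot r^2 .
\]
Since $\ell$ is $1$-Lipschitz in $L^\infty$, comparing the chosen increment with $\tilde b-y$ gives
\[
\ell\big(\Phi(b)+D\Phi(\tilde b)(y^+-\tilde b)\big)\le\ell(\Phi(b))+\poly\cdot r^2 .
\]
By Lemma \ref{local}(c) and (b), $y^+=\tilde b+Z\cdot\tilde b+z'$ with $\|Z_{vw}\|\le\poly\cdot r$ and $\|z'\|\le\poly\cdot r^2$. Apply the gauge $\exp(Z)$ to $\tilde b$. The distance to $y^+$ is then at most $\poly\cdot r^2\le r^{3/2}$. The norms of all these gauge changes sum to $o(1)$, so Lemma \ref{local} applies at every iteration. Thus, for every iterate and all $(\ii,\ii')\in\D^N$,
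\[
|\Phi(y)(\ii,\ii')-\X_0(\ii)\X_0(\ii')|\le\poly\cdot r .
\]

The diagonal entries $\X_0(\jj^a)$ are i.i.d., with variance $1$ and bounded fourth moment. W.h.p.\ at least $N+3$ of them exceed $1/2$ in modulus. Together with \eqref{size}, this shows that step 6 divides by, and takes the square root of, only numbers of modulus at least $1/\poly$. It therefore returns $\pm\X_0$ up to $\poly\cdot r$. By \eqref{size} and Chebyshev's inequality, w.h.p.\ $\avg_lY_l\X_0(\ii^l)\ge1/4$ and $\avg_l|Y_l|\le\poly$. So the sign is chosen correctly.

Evaluating an environment by direct summation costs $O(q^{N(N-1)/2})\le I^{O(N)}$ operations. The algorithm uses $I^{O(N)}$ environments and sample pairs per round or iteration. The singular vectors are needed only to accuracy $1/\poly$. Step 5 takes $O(1+\log\log(1/\varepsilon))$ iterations. Each is a convex program in $\poly$ variables, which the ellipsoid method solves in $(I^N\log(1/\varepsilon))^{O(1)}$ operations. \hfill$\Box$

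\section{Conclusion}\label{concl}
For Gaussian FCTN tensors of large fixed order, the unfolding ranks do not determine what can be recovered efficiently. Under sparse mean-zero corruption, Algorithm 1 has a smaller sample exponent than every sum of nuclear norms throughout $0<\alpha<3+2\sqrt2$. This range includes ranks at which all unfoldings have nearly full rank.

The result is asymptotic. Its constants give nothing for the fourth-order data used in \cite{Liu}, and it does not cover adversarial cores or biased corruptions. The algorithm returns the tensor and the corruptions, but not cores of rank $R$. We have proved a lower bound only for the convex models. Whether $\theta(\alpha)$ is the best exponent attainable in polynomial time, and whether $3+2\sqrt2$ is a true computational threshold, remain open.

\begin{thebibliography}{99}\small
\bibitem{HMGW} B. Huang, C. Mu, D. Goldfarb, and J. Wright. Provable models for robust low-rank tensor completion. \emph{Pac. J. Optim.}, 11(2):339--364, 2015.
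\bibitem{HLLZ} H. Huang, Y. Liu, Z. Long, and C. Zhu. Robust low-rank tensor ring completion. \emph{IEEE Trans. Comput. Imaging}, 6:1117--1126, 2020.
\bibitem{Zheng} Y.-B. Zheng, T.-Z. Huang, X.-L. Zhao, Q. Zhao, and T.-X. Jiang. Fully-connected tensor network decomposition and its application to higher-order tensor completion. In \emph{AAAI}, 2021.
\bibitem{Liu} Y.-Y. Liu, X.-L. Zhao, G.-J. Song, Y.-B. Zheng, and T.-Z. Huang. Fully-connected tensor network decomposition for robust tensor completion problem. arXiv:2110.08754, 2021.
\bibitem{CLMW} E. J. Cand\`es, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? \emph{J. ACM}, 58(3), 2011.
\bibitem{BM} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.
\bibitem{MS} A. Montanari and N. Sun. Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.}, 71, 2018.
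\bibitem{XYZ} D. Xia, M. Yuan, and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. \emph{Ann. Statist.}, 49, 2021.
\bibitem{CL} Y. Cai and P. Li. Tensor completion via tensor networks with a Tucker wrapper. arXiv:2010.15819, 2020.
\bibitem{KP} B. Kivva and A. Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv:2011.09416, 2020.
\bibitem{Cramer} M. Cramer et al. Efficient quantum state tomography. \emph{Nat. Commun.}, 1:149, 2010.
\bibitem{CMS} M. C. Caro, N. McHugh, and S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165, 2026.
\bibitem{Mu} C. Mu, B. Huang, J. Wright, and D. Goldfarb. Square deal: Lower bounds and improved relaxations for tensor recovery. In \emph{ICML}, 2014.
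\bibitem{Oymak} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{Hayden} P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter, and Z. Yang. Holographic duality from random tensor networks. \emph{J. High Energy Phys.}, 2016(11):9, 2016.
\bibitem{JNS} P. Jain, P. Netrapalli, and S. Sanghavi. Low-rank matrix completion using alternating minimization. In \emph{STOC}, 2013.
\bibitem{DR} J. C. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. \emph{Inf. Inference}, 8, 2019.
\bibitem{Char} V. Charisopoulos, Y. Chen, D. Davis, M. D\'iaz, L. Ding, and D. Drusvyatskiy. Low-rank matrix recovery with composite optimization: Good conditioning and rapid convergence. \emph{Found. Comput. Math.}, 21, 2021.
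\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.
\bibitem{H48} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.
\bibitem{H63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\end{thebibliography}

\end{document}
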